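# Uniqueness and Fast Mixing for Independent Sets on Lattices Are Undecidable Above the Tree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hard-core model on triangle-free $\mathbb Z^2$-periodic graphs of maximum degree at most $\delta\ge3$, where an independent set $\sigma$ has weight $\lambda^{|\sigma|}$. Luby and Vigoda proved that for $\lambda<\frac2{\delta-2}$ such a lattice has a unique Gibbs measure and its Glauber dynamics mixes in $O(n\log n)$ steps. Both conclusions have since been extended to all $\lambda$ below the tree threshold $\lambda_c(\delta)$. We show that for every fixed $\lambda>\lambda_c(\delta)$ both are undecidable properties of the lattice. From a Turing machine we construct a lattice with the following behavior. If the machine halts, the Gibbs measure is unique and the dynamics mixes in $O(n\log n)$ steps on all rectangles, under all boundary conditions. If it does not halt, there are several Gibbs measures and the dynamics needs $e^{\Omega(\sqrt n)}$ steps on squares with empty boundary condition.

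## 1 Introduction

For a finite graph $G$ and an activity $\lambda>0$, the hard-core measure gives each independent set $\sigma$ the probability
$$\mu_G(\sigma)=\frac{\lambda^{|\sigma|}}{Z_G},$$
where $Z_G$ is the partition function. The Glauber dynamics $MC$ converges to $\mu_G$ by repeating the following step.

- Select a uniformly random vertex $v$.
- If no neighbor of $v$ is occupied, make $v$ occupied with probability $\frac{\lambda}{1+\lambda}$ and empty otherwise.

Luby and Vigoda [20] showed that $MC$ mixes rapidly on triangle-free graphs of maximum degree $\delta$ when $\lambda<\frac2{\delta-2}$. They deduced uniqueness of the Gibbs measure on triangle-free lattices. They also showed that approximating $Z_G$ is hard when $\lambda>c/\delta$, for a constant $c$. The hardness result concerns arbitrary finite graphs. A lattice is described by one finite cell, so one may hope to go past any bound in terms of the degree by examining that cell.

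Our main result locates the point at which this hope fails. Let
$$\lambda_c(\delta)=\frac{(\delta-1)^{\delta-1}}{(\delta-2)^\delta}$$
be the uniqueness threshold of the $\delta$-regular tree. Fix any $\delta\ge3$ and $\lambda>\lambda_c(\delta)$, and consider connected triangle-free $\mathbb Z^2$-periodic graphs of maximum degree at most $\delta$. We prove that no algorithm, whatever its running time, can distinguish between the following two cases.

- The Gibbs measure is unique, and $MC$ mixes in $O(n\log n)$ steps on every rectangle with $n$ vertices, under every boundary condition.
- There are several Gibbs measures, and $MC$ needs $e^{\Omega(\sqrt n)}$ steps on squares with empty boundary condition.

For $\lambda\le\lambda_c(\delta)$ the Gibbs measure is always unique [28]. Uniqueness on these lattices is therefore decidable exactly when $\lambda\le\lambda_c(\delta)$.

Our lattice has two layers. The first behaves like a ferromagnet at low temperature. The second encodes a Turing machine. It exerts a small positive field on the first layer if the machine halts, and no field otherwise. An arbitrarily small field destroys coexistence, so in the second case the field must vanish exactly. We have no weights to adjust for this purpose, since $\lambda$ is given and the degree may be three. We obtain the cancellation from symmetries of the graph, which hold at every activity.

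### 1.1 Related Work on Mixing

Weitz [28] established decay of correlations up to $\lambda_c(\delta)$ on all graphs of maximum degree $\delta$. Building on Anari, Liu and Oveis Gharan [1], Chen, Liu and Vigoda [12] proved $O(n\log n)$ mixing for fixed $\delta$ and $\lambda<\lambda_c(\delta)$. Mossel, Weitz and Wormald [22] showed that $MC$ is slow on random regular bipartite graphs just above the threshold.

### 1.2 Hardness and Undecidability Results

Sly [25], Sly and Sun [26], and Galanis, Štefankovič and Vigoda [15] extended the hardness of approximating $Z_G$ to every $\lambda>\lambda_c(\delta)$. We use their gadget in our first layer. It simulates a spin only approximately, so it cannot supply the exact cancellation needed in the second.

Undecidability for lattice systems begins with Berger's theorem on tilings [4]. It is also known for ergodicity of probabilistic cellular automata [6, 27], for spectral gaps and phase diagrams of quantum Hamiltonians [2, 13], and for rapid mixing of open quantum systems [29]. In these works the local rule is designed to carry the computation. Here the rule is the hard-core constraint at one prescribed activity, and only the graph varies.

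### 1.3 Gibbs Measures on Lattices

A *lattice* is a connected, translation-invariant graph on $\mathbb Z^2\times\{1,\dots,\nu\}$. The $\nu$ vertices over $x\in\mathbb Z^2$ form the *cell* $x$, and each edge lies within one cell or joins adjacent cells.

Let $V$ be a finite set of cells and let $\xi$ be an independent set outside $V$. We write $\mu_V^\xi$ for the hard-core measure on the independent sets in $V$ that are compatible with $\xi$. A *Gibbs measure* is a measure on the whole lattice with these conditional distributions [16].

Bounds tailored to a lattice can improve on $\lambda_c(\delta)$. On the square grid, where $\lambda_c(4)=27/16$, uniqueness holds for $\lambda<2.538$ [24] and fails for $\lambda>5.3506$ [5]. On $\mathbb Z^d$ with $d$ large, Keevash [19], following Hadas and Peled [17], showed that the tree bound is asymptotically correct. Many results for particular lattices rest on a finite computation, such as checking the Dobrushin–Shlosman condition [14]. Our theorem shows that above $\lambda_c(\delta)$ no algorithmic method settles every lattice.

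## 2 Machinery

### 2.1 Background

The mixing time $\tau(\epsilon)$ is the number of steps after which $MC$ is within variation distance $\epsilon$ of stationarity from every start. We often use the fact that any $j$ vertices are all empty with probability at least $(1+\lambda)^{-j}$, whatever the states of the other vertices.

Distance $d$ between cells is measured in the maximum norm, and $\Lambda_N=\{-N,\dots,N\}^2$. A *path* of cells takes horizontal and vertical steps, and a *$\ast$-path* may also step diagonally. Suppose some cells are marked. We need two standard planar facts.

- A rectangle is crossed in one direction by an unmarked path unless a marked $\ast$-path crosses it in the other. Likewise, an annulus contains an unmarked circuit around its hole unless a marked $\ast$-path crosses it.
- A cell inside an unmarked circuit $\Gamma$ is either connected to $\Gamma$ by an unmarked path or is *enclosed*. This means that it is marked, or is surrounded by a marked $\ast$-circuit inside $\Gamma$.

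There are at most $j8^j$ ways to enclose a given cell using $j$ cells, and
$$\sum_{j\ge1}j\,8^j\,2^{-13j}<2^{-9}.\tag{1}$$

Write $\mathrm{Ent}\,f=\mu[f\log(f/\mu f)]$. Let $\mathrm{Ent}_Af$ be the same quantity conditional on the configuration outside $A$.

**Theorem 1** (Cesi [10]; see [9, Lemma 3.3]) *Let $V=A\cup B$, $\mu=\mu_V^\xi$ and $0<\epsilon<1$. Suppose that conditioning on any configuration of $V\setminus B$ changes the probability of each configuration of $V\setminus A$ by a factor within $1\pm\epsilon$. Then for all $f\ge0$,*
$$\Big(1-\frac{84\epsilon}{(1-\epsilon)^2}\Big)\mathrm{Ent}\,f\le\mu[\mathrm{Ent}_Af+\mathrm{Ent}_Bf].$$

### 2.2 Gadgets

The assumption $\lambda>\lambda_c(\delta)$ enters only through the next theorem.

**Theorem 2** ([15, 25, 26]; see [8, Definitions 6, 7 and Lemma 9]) *Let $\delta\ge3$ and $\lambda>\lambda_c(\delta)$. There are $0<q_-<q_+<1$ such that, for every $t$ and $\epsilon>0$, some bipartite graph $G$ of maximum degree at most $\delta$ has the following properties.*

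- *Each side contains $t$ terminals of degree at most $\delta-1$.*
- *The law of the terminals under $\mu_G$ is pointwise within a factor $1\pm\epsilon$ of $\frac12(Q_++Q_-)$. Under $Q_y$ the terminals are independent, and are occupied with probability $q_y$ on the left and $q_{-y}$ on the right.*

For small $\epsilon$ any two terminals are correlated, so they all lie in one component. We may therefore take $G$ connected.

### 2.3 Tiles

A *tile* is a unit square with colored sides, where one of the colors is called *blank*. A *patch* places tiles on a finite nonempty set of cells, one per cell, so that every nonblank side meets a side of the same color and the tiles are connected through nonblank sides.

Turing machines start on an empty one-way infinite tape and never move off its left end. The next lemma is a form of the usual reduction to the finite tiling problem [18].

**Lemma 3** *From a machine $M$ one can compute a finite set of tiles, one of them called the seed, such that a patch exists if and only if $M$ halts. Every patch contains the seed exactly once and has more rows than $M$ takes steps.*

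**Proof.** Give each tile a column type (left, inner or right) and a row type (bottom, inner or top). The blank sides are exactly the west sides of left tiles, the east sides of right tiles, the south sides of bottom tiles and the north sides of top tiles. Nonblank east and west sides record the row type, and nonblank north and south sides record the column type.

In a patch, each horizontal run goes from a left tile to a right tile and has a single row type. Unless that type is top, the tiles above it form another complete run, and similarly below. So a patch is a rectangle, with one tile of type (left, bottom).

The colors also carry a computation. Bottom tiles show the initial tape on their north sides, with the head in the left column. The unique tile of type (left, bottom) is the seed. An inner row performs one step of $M$, passing the new state and the direction of travel across a nonblank east or west side. Top tiles accept a tape symbol, either alone or together with the halting state. Such a rectangle is precisely a halting computation. □

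## 3 Analysis of the Lattice

Fix $\delta\ge3$, $\lambda>\lambda_c(\delta)$ and a machine $M$. We construct a lattice $\mathcal L_M$ and then study its Gibbs measures and its dynamics.

### 3.1 Construction

A *variable* $v$ is a pair of nonadjacent vertices $v^+,v^-$. Its *occupancy* and *sign* are
$$o_v=\sigma(v^+)+\sigma(v^-),\qquad s_v=\sigma(v^+)-\sigma(v^-),$$
where we identify $\sigma$ with its indicator function. The variable is *active* if $o_v=1$. We connect variables in three ways.

- A *link* between $u$ and $v$ consists of the edges $u^+v^-$ and $u^-v^+$.
- A *twisted link* consists of the edges $u^+v^+$ and $u^-v^-$.
- A *check* on $u,v,w$ has four new vertices, one for each triple of signs $(i,j,l)$ with $ijl=-1$. That vertex is adjacent to $u^i,v^j,w^l$. This is the gadget of Cai, Fürer and Immerman [7].

Once the occupancies are fixed, a link constrains signs only if both its variables are active. It then forces equal signs, or opposite signs if it is twisted.

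The number of vertices of a check that have no occupied neighbor is
$$\tfrac12\big[(2-o_u)(2-o_v)(2-o_w)+s_us_vs_w\big].$$
Each of them contributes a factor $1+\lambda$. So summing over the four vertices gives a function of the occupancies times
$$1+\theta\,s_us_vs_w,\qquad\text{where }\theta=\frac{\lambda}{2+\lambda}.\tag{2}$$

**The magnetic layer.** Let $\alpha=1-q_-$, $\beta=1-q_+$ and $b=\frac12\log(\alpha/\beta)>0$.

**Lemma 4** *For all $k\ge1$ and $0<\epsilon_0<1$ there is a connected graph made of variables and untwisted links, called the magnet, with the following properties. It is attached by one link each to $4k$ further variables, called its ports, and all its degrees are at most $\delta$. For some $K>0$, its partition function $Z(\zeta)$, given the configuration $\zeta$ of the ports, satisfies*
$$(1-\epsilon_0)Z(\zeta)\le\varphi_+(\zeta)+\varphi_-(\zeta)\le Z(\zeta),\qquad\varphi_\pm(\zeta)=K\prod_p(\alpha\beta)^{o_p/2}e^{\pm bs_p}.$$

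**Proof.** Take $G$ from Theorem 2 with $t=4k+2j$. Replace its vertices by variables and its edges by links. This gives two disjoint copies $G_1,G_2$ of $G$, where $G_1$ contains $u^+$ for each left vertex $u$. On each side, pair up $2j$ terminals by $j$ new links. Link the other $4k$ left terminals to the ports.

Let $r_\pm$ count the occupied port vertices $p^\pm$. Within a factor $(1\pm\epsilon)^2$, $Z(\zeta)$ equals
$$\frac{Z_G^2}4\sum_{y_1,y_2=\pm}\big[(1-q_{y_1}q_{y_2})(1-q_{-y_1}q_{-y_2})\big]^{2j}(1-q_{y_2})^{r_+}(1-q_{y_1})^{r_-}.$$
The two terms with $y_1\ne y_2$ have the form $\varphi_\pm$. Since $(1-q_+q_-)^2>(1-q_+^2)(1-q_-^2)$, the other two terms are negligible for large $j$, uniformly in $\zeta$. Choose $j$ large and then $\epsilon$ small. □

Place a magnet in every cell. Adjacent magnets share $k$ ports, which belong to the western or southern of the two cells. The magnets and ports form the *magnetic layer*. It is bipartite, because each of its edges joins a $+$ vertex to a $-$ vertex.

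**The tile layer.** Give each cell its own copy of the tiles of Lemma 3. Replace the seed by $2k$ copies $t_p$, one for each port $p$ that belongs to the cell. A *wire* is a path of $\ell$ linked variables. We add the following parts, in which certain variables are designated as *contacts* of tiles.

- For every two tiles $t,t'$ of a cell, add a *guard*. This is a cycle of four variables $g_1,g_2,g_3,g_4$ in which only the link $g_4g_1$ is twisted. The variables $g_1,g_2$ are contacts of $t$, and $g_3,g_4$ are contacts of $t'$.
- For every side shared by cells $x,y$, and every nonblank color that a tile of $x$ or $y$ shows on that side, add a *bus*. This is a linked path. It consists of one contact for each such tile of $x$, then a wire, then one contact for each such tile of $y$. The wire belongs to the western or southern cell.
- For every port $p$, link $p$ to one end of a wire, and link the other end to a new contact of $t_p$.
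- For every tile, take a tree whose leaves are its contacts and whose other nodes have degree three. Replace each of those nodes by a check on three new *check variables*, one for each incident edge. Replace each edge of the tree by a link.

This completes $\mathcal L_M$. Outside the magnets all degrees are at most three. The graph is triangle-free, because the magnetic layer is bipartite, no cycle of three links meets the tile layer, and the neighbors of a check vertex are pairwise nonadjacent. It is connected, because magnets and checks are connected, guards join the trees of a cell, and the seeds are wired to ports.

**Parameters.** Put
$$\eta=2^{-48},\qquad\rho=1-\frac{\lambda\alpha^2}{(1+\lambda)^4}\Big(1-\frac1{\cosh2b}\Big)<1.$$
A wire *touches* a cell if it serves a port belonging to that cell or lies in a bus on one of its four sides. Let $w$ be the number of wires touching a cell. Choose $k,\epsilon_0$ and $\ell$ so that
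$$9\rho^{k/4}\le\eta/2,\qquad2\sqrt{\epsilon_0}\le\eta/2,\qquad w\big(1-(1+\lambda)^{-4}\big)^{\ell/2}\le\eta.\tag{3}$$
The magnet does not depend on $M$, and $\ell$ can be found from an integer upper bound on $\lambda$. Hence $M\mapsto\mathcal L_M$ is computable. From now on $c$ and $C$ denote positive constants that may depend on $\lambda$ and $\mathcal L_M$.

### 3.2 The Field of the Tile Layer

Consider $\mu_V^\xi$. A tile in $V$ is *live* if all its contacts and check variables are active. The four variables of a guard cannot all be active, since exactly one of its links is twisted. So each cell has at most one live tile.

Two live tiles are *joined* if they have contacts on a common bus and all variables between those contacts are active. A *chain* is a connected component of this relation. We use three further terms.

- A chain is *exposed* if $\xi\ne\emptyset$ and one of its cells is adjacent to the complement of $V$.
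- A chain is *closed* if its tiles are joined across all their nonblank sides. It is then a patch, with one seed $t_p$.
- A closed chain with seed $t_p$ *points at* $p$ if $p$ and its whole wire are active.

All these notions depend only on occupancies. Set $\theta_p=\theta^j$ if an unexposed closed chain with $j$ checks points at $p$, and $\theta_p=0$ otherwise.

**Lemma 5** *Fix the occupancies $o$ of the ports and of the variables of the tile layer. As a function of the signs of the ports, the total weight of the tile layer in $V$ is*
$$W(o)\,X\prod_p(1+\theta_ps_p).$$
*Here $W(o)\ge0$, and $X\ge0$ depends on signs only through the ports that belong to cells of exposed chains.*

**Proof.** Split the active variables of the tile layer in $V$ into *groups* connected by links. A group is linked to at most one port or variable outside $V$. Thus the feasibility of $o$ does not depend on the signs of the ports, and we may assume $o$ is feasible. A group linked to an active port or an active outside variable has its signs forced. Every other group is *free*: it has two sign assignments, each the negative of the other.

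Expand the product of (2) over all checks, and average over the free groups. A term corresponds to a set $P$ of checks. It vanishes unless all variables of $P$ are active and every free group contains an even number of them.

Each check variable has exactly one link. If that link leads to an inactive variable, an active check variable is a free group by itself. If it leads to another active check variable, the two form a free group. Hence in a surviving term $P$ consists of all the checks of some set of live tiles. Tiles in different chains share no group, so the sum factors over chains. Let $X$ be the product of the factors of the exposed chains.

Now consider a surviving nonempty set of tiles in an unexposed chain. The group at each bus contact is free, so it must reach another tile of the set. The set is therefore the whole chain, and the chain is closed. The group on the wire of its seed $t_p$ contains just one variable of $P$, so it must be forced. Thus the chain points at $p$.

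In that case the signs cancel in pairs on every internal tree edge, guard and bus, and only $s_p$ remains. So the factor of the chain is $1+\theta_ps_p$. Every other unexposed chain has factor 1. □

### 3.3 Peierls Estimates

Given $\sigma$, assign independent *labels* $Y_x\in\{+1,-1,0\}$ to the cells of $V$. If $\zeta$ is the configuration on the ports of the magnet at $x$, then $Y_x=\pm1$ with probability $\varphi_\pm(\zeta)/Z(\zeta)$. Label 0 has probability at most $\epsilon_0$. Prescribing $Y_x=\pm1$ and summing over the magnet replaces that magnet by the product weight $\varphi_\pm$.

A cell is *bad* if its label is 0 or an adjacent cell of $V$ has the opposite label. Otherwise it is *good*. Labels are constant along paths of good cells.

A *cluster* is a connected component of the active variables of the magnetic layer in $V$. All its variables have the same sign. We will flip clusters, as in the cluster representation of the Widom–Rowlinson model [11].

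We work in two settings, each with an event $\mathcal E$.

- **Empty boundary.** Here $V=\Lambda_N$ and $\xi=\emptyset$. All clusters are called *short*, and $\mathcal E$ is the sure event.
- **Arbitrary boundary.** Here $V\supseteq\Lambda_{5L}$ with $L$ large, and $D=\lfloor\sqrt L\rfloor$. A cluster is *long* if it contains a port in a cell $x\in\Lambda_{3L}$ and a port in a cell at distance at least $D$ from $x$. Otherwise it is *short*. Call a side *hot* if one of its wires is entirely active. Let $\mathcal T$ be the event that no path crosses the annulus $\Lambda_{5L}\setminus\Lambda_{4L}$ through hot sides. Let $\mathcal E$ be the event that $\mathcal T$ holds and every long cluster is positive.

On $\mathcal T$ no exposed chain meets $\Lambda_{4L}$. The factor $X$ then does not involve the signs of ports in $\Lambda_{4L}$.

**Lemma 6** *(a) Let $S\subseteq V$ in the first setting, or $S\subseteq\Lambda_{2L}$ in the second. Then*
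$$\Pr[\mathcal E,\text{ all cells of }S\text{ are bad}]\le\eta^{|S|}.$$
*(b) In the second setting, if the cells of $A\subseteq\Lambda_L$ are at mutual distance at least $2D$, then*
$$\Pr[\mathcal E,\ Y_A\equiv-1]\le2^{-|A|}.$$

**Proof.** Let $A$ be a set of cells, contained in $\Lambda_{2L+1}$ in the second setting, and let $y\in\{\pm1\}^A$. Delete the magnets of $A$, and define clusters and the event $\mathcal E_A$ in the remaining graph as above. Deletion only shrinks clusters, so $\mathcal E\subseteq\mathcal E_A$.

Fix the remaining occupancies $o$. For $s=\pm1$, the factor $1+\theta_ps$ is proportional to $e^{h_ps}$ with $h_p\ge0$. For a cluster $Q$ containing a port of a deleted magnet, put
$$H_Q=\sum_{p\in Q}h_p,\qquad B_Q(y)=b\sum_{x\in A}y_x\,|\{p\in Q:p\text{ is a port of the magnet at }x\}|.$$
If $Q$ is short, it can be flipped without affecting $X$ or conflicting with $\xi$. If $Q$ is long, it is positive on $\mathcal E_A$. By Lemma 5,
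$$\Pr[\mathcal E_A,\ Y_A=y]=\sum_oW'(o)\prod_{Q\text{ short}}\cosh\big(H_Q+B_Q(y)\big)\prod_{Q\text{ long}}e^{B_Q(y)},\tag{4}$$
where the products run over these clusters and $W'(o)\ge0$ does not depend on $y$.

For (b), a short cluster meets the ports of at most one magnet of $A$. Since $H_Q\ge0$, each factor in (4) is smallest at $y\equiv-1$. The $2^{|A|}$ probabilities (4) sum to at most 1, which proves (b).

For (a), let $F$ be a set of sides, each lying between two cells of $A$ on which $y$ differs. If $Q$ contains $j$ ports on $F$, then $|B_Q(y)|\le B_Q(\mathbf 1)-2bj$. Recall that $\cosh(u+v)\ge\cosh u\cosh v$ for $u,v\ge0$, and that $e^{2b}\ge\cosh2b$. So the factor of $Q$ at $y$ is at most $(\cosh2b)^{-j}$ times its factor at $\mathbf 1$. Writing $J$ for the number of active ports on $F$, we get
$$\Pr[\mathcal E,\ Y_A=y]\le\mathbf E\big[(\cosh2b)^{-J}\,\big|\,Y_A\equiv1\big].$$

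In the graph with the magnets of $A$ deleted, a port on $F$ is linked only to the first variable of its wire. Condition on everything except these pairs of variables. The pairs become independent. Each has total weight at most $(1+\lambda)^4$, and the state with only $p^+$ occupied has weight $\lambda\alpha^2$. Therefore
$$\Pr[\mathcal E,\ Y_A=y]\le\rho^{k|F|}.\tag{5}$$

Suppose all cells of $S$ are bad. Then at least half of them have label 0, or at least half have a nonzero label and an opposite neighbor. In the second case choose one such neighbor for each of these cells. This gives a set $F$ of at least $|S|/4$ sides, and we let $A$ consist of the cells bordering $F$. There are at most $9^{|S|}$ choices of $F$ and $y$. By (3) and (5), the probability in (a) is at most
$$2^{|S|}\epsilon_0^{|S|/2}+9^{|S|}\rho^{k|S|/4}\le\eta^{|S|}.\qquad\square$$

### 3.4 Machines That Do Not Halt

**Lemma 7** *There is an absolute constant $N_0$ such that, if $N\ge N_0$ and $M$ does not halt within $2N+1$ steps, then $\tau(1/4)\ge2^N$ on $\Lambda_N$ with empty boundary condition. If $M$ never halts, $\mathcal L_M$ has more than one Gibbs measure.*

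**Proof.** No patch fits in $\Lambda_N$ and no chain is exposed. By Lemma 5, the weight of the tile layer does not depend on the signs of the ports. So $Y$ and $-Y$ have the same law.

Call a labeling *ordered* if every self-avoiding $\ast$-path of bad cells has fewer than $N/2$ cells. By Lemma 6(a), this fails with probability at most $(2N+1)^2(8\eta)^{N/2}\le2^{-20N}$. An ordered labeling has good crossings in both directions. They all carry one label, which we call its *phase*.

Two ordered labelings that differ in at most two cells have the same phase. To see this, mark those cells and the bad cells of the first labeling. No marked $\ast$-path crosses $\Lambda_N$. So some good horizontal crossing of the first labeling keeps its labels, and it meets a good vertical crossing of the second.

Run $MC$ from stationarity for $t=\tau(1/4)$ steps, carrying labels along. Whenever a vertex of a port is selected, redraw the labels of the magnets that share the port, of which there are at most two. At the end, redraw all labels one at a time. Every intermediate labeling has the stationary law. Hence the first and last labelings have the same phase with probability at least
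$$1-(t+|\Lambda_N|+1)\,2^{-20N}.$$
On the other hand, given the initial state and labels, the last labeling is within distance $1/4$ of the stationary law. Under that law each phase has probability at most $1/2$. So the phases agree with probability at most $3/4$, which forces $t\ge2^N$.

Now suppose $M$ never halts, and fix cells $x\ne z$. An ordered labeling has a good circuit around $\Lambda_{\lfloor N/3\rfloor}$. By (1), each of $x,z$ is enclosed by bad cells with probability at most $2^{-9}$. Thus $\mathbf E[Y_xY_z]\ge1/2$ for large $N$, while $\mathbf E[Y_x]=0$.

The functions $f_x=\mathbf E[Y_x\mid\sigma]$ are local. A subsequential limit of the measures $\mu_{\Lambda_N}^\emptyset$ is therefore a Gibbs measure with $\mathrm{Cov}(f_x,f_z)\ge1/2$ for all $x\ne z$. A unique Gibbs measure would be extremal, and its correlations would tend to zero [16, Chapter 7]. □

### 3.5 Machines That Halt

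Throughout this section $M$ halts. For the planar Ising model, an arbitrarily small field is known to give fast mixing [23]. Our field is random and correlated with the spins, so we argue directly.

**Lemma 8** *In the arbitrary boundary setting, $\Pr[\mathcal E^c]\le Ce^{-c\sqrt L}$.*

**Proof.** By (3), a side is hot with probability at most $\eta$, given everything outside its wires. So $\Pr[\mathcal T^c]\le CL(4\eta)^{L-1}$.

For a configuration $\kappa$ of the magnetic layer, let $Z_{\mathcal T}(\kappa)$ be the weight of the compatible configurations of the tile layer that satisfy $\mathcal T$. Emptying a port cannot decrease $Z_{\mathcal T}$. We claim that changing a port $p$ in $\Lambda_{3L+D}$ from negative to positive multiplies $Z_{\mathcal T}$ by at least $1+h$, for a constant $h>0$.

Fix a patch and place it so that its seed is $t_p$. Take any configuration of the tile layer counted when $s_p=-1$. Empty the tile layer in the cells of the patch and their neighbors. Then occupy $v^+$ for every contact and check variable of the tiles of the patch, for every bus variable between matching contacts, and for every variable on the wire of $p$.

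The result is an independent set compatible with $s_p=+1$. It satisfies $\mathcal T$, because for large $L$ nothing outside $\Lambda_{4L}$ has changed. The patch is now an unexposed closed chain pointing at $p$, so $\theta_p$ equals a constant $\theta_0>0$. Only boundedly many vertices have changed.

Write $Z_\pm$ for $Z_{\mathcal T}$ at $s_p=\pm1$. We have shown that the configurations with $\theta_p=\theta_0$ contribute at least $cZ_-$ to $Z_+$. By Lemma 5, each occupancy vector contributes to $Z_+-Z_-$ the fraction $2\theta_p/(1+\theta_p)\ge\theta_p$ of its contribution to $Z_+$. The claim follows with $h=c\theta_0$.

Now fix $x\in\Lambda_{3L}$. The *level* of a port is the distance of its cell from $x$. Levels of ports of the same magnet differ by at most one, and at most $CD^2$ ports have level $D$ or less.

Suppose a negative cluster $Q$ has a port of level 0 and a port of level at least $D$. Let $a_r$ count its ports of level $r$, and let $a_{<r}$ count those of smaller level. Then $a_r\ge1$ for all $r\le D$. Some $r\in[D/2,D]$ satisfies $a_r\le a_{<r}/\sqrt D$, since otherwise $a_{<D}\ge(1+D^{-1/2})^{D/2-1}>CD^2$. For this $r$, with $a=a_r$,
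$$a_{<r}\ge D/4+a\sqrt D/2.$$

Empty the $a$ ports of $Q$ at level $r$, and flip every remaining piece of $Q$ that contains a port of smaller level. These pieces contain no port of larger level, so the new configuration is valid. The weight $\lambda^{|\kappa|}Z_{\mathcal T}(\kappa)$ is multiplied by at least $\lambda^{-a}(1+h)^{a_{<r}}$.

To undo the change, it suffices to know the emptied ports and, for each, which of its two neighboring magnet variables were flipped. For given $a$ there are thus at most $(CD^2)^a$ preimages. The probability that $\mathcal T$ holds and such a cluster exists is at most
$$(1+h)^{-D/4}\sum_{a\ge1}\Big(\lambda CD^2(1+h)^{-\sqrt D/2}\Big)^a\le(1+h)^{-D/4}$$
for large $L$. Summing over $x$ completes the proof. □

**Lemma 9** *There is a function $\psi(r)=Ce^{-c\sqrt r}$ such that, for all finite $S\subseteq V$ and all $\xi,\xi'$, the marginals of $\mu_V^\xi$ and $\mu_V^{\xi'}$ on $S$ are within variation distance $\sum_{x\in S}\psi(d(x,V^c))$.*

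**Proof.** We use the exchange argument of van den Berg [3]. Draw independent labeled samples from the two measures. A wire is *cut* if one of its variables has occupancy 0 in both samples. A cell is *sealed* if it lies in $V$, has label $+1$ in both samples, and every wire touching it is cut. Let $U$ consist of $S$, the cells adjacent to $S$, and all cells reachable from these by stepping onto unsealed cells.

Sum over the magnets, keeping the labels, the ports and the tile layer. Suppose $U\subseteq V$, so that every cell bordering $U$ is sealed. Exchange between the two samples the labels of $U$, the ports of its magnets, its contacts and trees, and the wires among these. A wire leading out of this part touches a sealed cell. Exchange such a wire only up to its first variable that is empty in both samples.

The exchange violates no hard constraint. It preserves the product of the two weights, because a sealed magnet has the product weight $\varphi_+$ in both samples. It also preserves $U$, and it is an involution. The magnets in $S$ have a conditional law determined by their ports. So the variation distance on $S$ is at most $\Pr[U\not\subseteq V]$.

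It remains to show the following. If $x\in S$ is taken as the origin and $\Lambda_{5L}\subseteq V$, then $\Lambda_{2L}\setminus\Lambda_L$ contains a sealed circuit around $x$, except with probability $Ce^{-c\sqrt L}$. By Lemma 8, we may intersect all events below with the event that both samples satisfy $\mathcal E$.

Mark a cell if it is bad in the first sample, is bad in the second, or is touched by an uncut wire. A wire touches at most two cells. So by (3), the third condition holds on $j$ given cells with probability at most $\eta^j$. Lemma 6(a) gives the same bound for the other two conditions. Hence $j$ given cells of $\Lambda_{2L}$ are all marked with probability at most
$$3\cdot2^j\eta^{j/3}\le2^{-13j}.$$
Except with probability $CL^22^{-10D}$, every marked $\ast$-connected set in $\Lambda_{2L}$ then has diameter less than $D$. In that case the annulus contains an unmarked circuit $\Gamma$, on which each sample has a constant nonzero label.

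Suppose this label is $-1$ in a given sample. Consider the $m=10\lfloor D/20\rfloor$ cells $(2Di,0)$ with $1\le i\le m$. Each has label $-1$ or is enclosed, and the enclosing sets of different cells are disjoint. So at least $m/10$ of them are enclosed by disjoint sets, or at least $9m/10$ have label $-1$. By (1) and Lemma 6(b), this has probability at most
$$\binom m{m/10}\cdot2\cdot2^{-9m/10}\le2\cdot2^{-2m/5}.$$
Outside these events $\Gamma$ has label $+1$ in both samples, so it is sealed. □

Letting $V$ increase to $\mathbb Z^2$ in Lemma 9 shows that the Gibbs measure is unique. For the dynamics we must also control influence along the boundary. Here we follow the idea of Martinelli, Olivieri and Schonmann [21].

**Lemma 10** *Let $R$ be a rectangle, and let $\xi,\xi'$ differ only in one cell $z\notin R$. Put $R_r=\{x\in R:\|x-z\|_1>r\}$. The marginals of $\mu_R^\xi$ and $\mu_R^{\xi'}$ on $R_r$ are within variation distance $Ce^{-c\sqrt r}$.*

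**Proof.** We couple the two measures in rounds. Suppose both configurations have been revealed outside $R_r$. Let $r'=r+\lceil\sqrt r\,\rceil$ and $S=\{x\in R:\|x-z\|_1=r'\}$. For each $j$, at most eight cells of $S$ lie at distance $j$ from $R^c$.

Apply Lemma 9 in $R_r$ to the cells of $S$ farther than $j_0$ from $R^c$. The two conditional laws on these cells are within distance
$$8\sum_{j>j_0}\psi(j)+4r'\psi(\sqrt r/2)\le\frac12,$$
provided that $j_0$ is a large constant and $r$ exceeds a large constant. Couple these cells optimally, and sample the other cells of $S$ independently. There are at most $8j_0$ other cells, and they are empty in both samples with probability at least $(1+\lambda)^{-16j_0\nu}$.

So the samples agree on $S$ with probability bounded away from zero, and we can then make them identical on $R_{r'}$. Otherwise we reveal everything outside $R_{r'}$ and begin another round. At least $c\sqrt r-C$ rounds are completed before radius $r$ is reached. □

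**Lemma 11** *On every rectangle with $n$ vertices and under every boundary condition, $\tau(\epsilon)=O(n\log(n/\epsilon))$.*

**Proof.** We use Cesi's recursion [10]. Let $\gamma(R)$ be the least constant such that
$$\mathrm{Ent}\,f\le\gamma(R)\sum_v\mu[\mathrm{Ent}_vf]$$
for all $f\ge0$ and all measures $\mu=\mu_R^\xi$, where $v$ ranges over the vertices of $R$. It is finite because $MC$ is irreducible.

Suppose the longer side $a$ of $R$ is large. Cut across that side to cover $R$ by two rectangles $A,B$ that overlap in a strip of width $\lfloor\sqrt a\rfloor$. We verify the hypothesis of Theorem 1.

Let $\zeta$ be a boundary condition for $B$, and obtain $\zeta'$ by emptying one cell $z\in R\setminus B$. Then $\mu_B^\zeta=\mu_B^{\zeta'}(\cdot\mid\mathcal G)$, where $\mathcal G$ says that certain vertices adjacent to $z$ are empty. For a configuration $\chi$ of $R\setminus A$,
$$\frac{\mu_B^\zeta(\chi)}{\mu_B^{\zeta'}(\chi)}=\frac{\mu_B^{\zeta'}(\mathcal G\mid\chi)}{\mu_B^{\zeta'}(\mathcal G)}.$$
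The last denominator is at least $c$. Any two choices of $\chi$ are connected, through the empty configuration, by at most $2a^2$ changes of single cells. By Lemma 10, applied in $A\cap B$, the ratio is therefore $1\pm Ca^2e^{-ca^{1/4}}$. Changing the cells of $R\setminus B$ one at a time in the same way, we see that Theorem 1 applies with error $Ca^4e^{-ca^{1/4}}$.

Average the resulting inequalities over $\lfloor\sqrt a/4\rfloor$ disjoint strips in the middle third of $R$. A vertex lies in both $A$ and $B$ for at most one strip. Hence
$$\gamma(R)\le\big(1+Ca^{-1/2}\big)\max_{R'}\gamma(R'),$$
where $R'$ ranges over rectangles obtained by shortening the side $a$ to at most $2a/3$. Each side shrinks geometrically under this recursion, so the product of the factors is bounded. Thus $\gamma=\sup_R\gamma(R)$ is finite.

By convexity of entropy, a step of $MC$ multiplies the relative entropy with respect to $\mu_R^\xi$ by at most $1-1/(\gamma n)$. Its initial value is $O(n)$, and Pinsker's inequality gives the claim. □

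Combining Lemmas 7, 9 and 11, we have proved our main result.

**Theorem 12** *Fix $\delta\ge3$ and $\lambda>\lambda_c(\delta)$. There is an algorithm that turns a Turing machine $M$ into a triangle-free lattice $\mathcal L_M$ of maximum degree at most $\delta$, with the following properties at activity $\lambda$.*

- *If $M$ halts, the Gibbs measure is unique. On every rectangle with $n$ vertices and under every boundary condition, $MC$ mixes in time $O(n\log(n/\epsilon))$, with a constant depending on $\lambda$ and $\mathcal L_M$.*
- *If $M$ does not halt, there is more than one Gibbs measure. On $\Lambda_N$ with empty boundary condition, $\tau(1/4)\ge2^N=e^{\Omega(\sqrt n)}$ for all $N\ge N_0$.*

## 4 Undecidability

A lattice is specified by the finite list of edges that meet one cell. We take this list as the input.

**Theorem 13** *Fix $\delta\ge3$ and $\lambda>0$. Uniqueness of the Gibbs measure on triangle-free lattices of maximum degree at most $\delta$ is decidable if and only if $\lambda\le\lambda_c(\delta)$. For $\lambda>\lambda_c(\delta)$ it is also undecidable whether $MC$ mixes in time $O(n\log n)$ on squares with empty boundary condition, and whether it mixes there in polynomial time.*

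**Proof.** For $\lambda\le\lambda_c(\delta)$ every such lattice has a unique Gibbs measure [28]. For $\lambda>\lambda_c(\delta)$, Theorem 12 reduces the halting problem to each of the three questions. □

Even when fast mixing is promised, its constant cannot be bounded in terms of the size of the cell.

**Corollary 14** *Fix $\delta\ge3$ and $\lambda>\lambda_c(\delta)$. Consider the triangle-free lattices of maximum degree at most $\delta$ on which $MC$ mixes in time $O(n\log n)$ on all rectangles, under all boundary conditions. There is no computable function $f$ such that $\tau(1/4)\le f(\nu)\,n\log n$ holds for all of them.*

**Proof.** Suppose $f$ exists. Given $M$, compute $\mathcal L_M$ and an $N\ge N_0$ with $2^N>f(\nu)\,n\log n$, where $n=\nu(2N+1)^2$. If $M$ halts, the assumed bound applies to $\mathcal L_M$. By Lemma 7, $M$ must then halt within $2N+1$ steps. This would decide the halting problem. □

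## 5 Comments on Extensions

The construction does not depend on the precise value of $\lambda$. If the inequalities in Lemma 4 and in (3) are met strictly, they persist at nearby activities with the same functions $\varphi_\pm$. The rest of the proof holds at every activity. So one family of lattices serves on an open interval around $\lambda$.

Our lattices are triangle-free but not bipartite. The magnetic layer puts $v^+$ and $v^-$ on opposite sides, while a check puts them on the same side. We leave open whether Theorem 13 holds for bipartite lattices, where the model is monotone.
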